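# Exact Conditions for Discrete Extremes

Claude

*Autonomous unpublished manuscript*

We determine exactly when, and how fast, the exceedances of an integer-valued random variable over a threshold $u$ are approximated in relative error by discrete generalized Pareto distributions. The shape parameter may depend on $u$ and range over any compact interval. Our criterion is necessary and sufficient at every rate, and it presupposes no domain of attraction. For non-negative shapes, generalized Zipf distributions approximate the same laws. For positive shapes, the two families achieve the same rates down to order $u^{-2}$, and no further. We obtain the optimal rates for the Poisson and negative binomial distributions.

## 1 Introduction

The probability of a rare event is usually estimated by fitting a parametric family to the observations above a high threshold. The standard choice is the generalized Pareto distribution (GPD), with density $f_{\rm GPD}$ and survival function
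$$\bar F_{\rm GPD}(x;\sigma,\xi)=(1+\xi x/\sigma)_+^{-1/\xi},\qquad x\ge0,\ \sigma>0,\ \xi\in\mathbb R.$$
Here and below, formulas at $\xi=0$ are read by continuity. Rescaled exceedances converge to this law precisely when the underlying distribution is in the maximum domain of attraction $\text{MDA}_\xi$ (Balkema and de Haan [1974], Pickands [1975]).

Many count distributions belong to no such domain (Anderson [1970]). Building on Shimura [2012], Hitz, Davis and Samorodnitsky [2017] write $X\in\text{D-MDA}_\xi$ if $X$ is distributed as $\lfloor Y\rfloor$ for some $Y\in\text{MDA}_\xi$. They propose to model exceedances by the discrete generalized Pareto distribution (D-GPD) or, for $\xi\ge0$, by the generalized Zipf distribution (GZD):
$$p_{\text{D-GPD}}(k;\sigma,\xi)=\int_k^{k+1}f_{\rm GPD}(x;\sigma,\xi)\,dx,\qquad p_{\rm GZD}(k;\sigma,\xi)\propto(1+\xi k/\sigma)^{-1-1/\xi},$$
for $k\in\mathbb N_0=\{0,1,\dots\}$.

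Let $X$ take values in $\mathbb N_0$ and have unbounded support. Put
$$p_n=P(X=n),\qquad S_n=P(X\ge n),\qquad P_u(k)=P(X=u+k\mid X\ge u).$$
The main theorem of Hitz et al. [2017, Theorem 2.3] assumes that $p_n$ is eventually proportional to a survival function in $\text{MDA}_{\xi/(1+\xi)}$, with $\xi>0$. Thus $p_n$ is eventually monotone and regularly varying with index $-1-1/\xi$. They conclude that $X\in\text{MDA}_\xi$ and
$$\frac{P_u(k_u)}{p_{\rm GZD}(k_u;\xi u,\xi)}\to1\quad\text{whenever }k_u=O(u),\tag{1}$$
and they deduce the same for the D-GPD. This result has no converse and no rate. It also keeps the shape fixed, although in applications the shape is refitted at each threshold. The authors ask what happens for $\xi<0$, and how the two families are related.

To state (1) in a form that suits every tail, let
$$h_n=\frac{p_n}{S_n},\qquad \lambda_n=\log\frac{S_n}{S_{n+1}},\qquad H_{u,n}=\sum_{j=u}^{n-1}h_j,\qquad W_u(T)=\{k\ge0:H_{u,u+k}\le T\}.$$
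We call $W_u(T)$ a window. It contains every $k\le T$. In the setting of (1) we have $h_n\sim1/(\xi n)$, so the windows describe exactly the range $k=O(u)$.

Let $I$ be a compact interval, possibly a single point, and let $r_u$ be a positive non-increasing sequence tending to $0$. We say that a family $q$ *approximates $X$ with shapes in $I$ at rate $r_u$* if there are $\sigma_u>0$ and $\xi_u\in I$ such that
$$\max_{k\in W_u(T)}\left|\frac{P_u(k)}{q(k;\sigma_u,\xi_u)}-1\right|=O(r_u)\quad\text{for every }T>0.\tag{2}$$
A ratio with zero denominator counts as infinite. When no rate is mentioned, the right side is $o(1)$. This is the same as (2) for some rate, because countably many null sequences are all $O(r_u)$ for a suitable $r_u$.

Our criterion uses the functions
$$\Delta_{u,n}(\xi)=\log\frac{S_{n+1}^{-\xi}-S_n^{-\xi}}{S_{u+1}^{-\xi}-S_u^{-\xi}},\qquad\Delta_{u,n}(0)=\log\frac{\lambda_n}{\lambda_u},\tag{3}$$
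which vanish when $X$ is a D-GPD with shape $\xi$. We define the *local shape* $\gamma_u$ as the root of
$$E\{\Delta_{u,X}(\gamma_u)\mid X>u\}=0.\tag{4}$$
We will show that the D-GPD approximates $X$ with shapes in $I$ at rate $r_u$ **if and only if** $X$ has finite entropy,
$$\lambda_n>0\text{ for large }n,\qquad\lambda_{n+1}/\lambda_n\to1,\tag{5}$$
and
$$(1+\lambda_u)^2\Big\{\operatorname{dist}(\gamma_u,I)+\big|\gamma_u-E(\gamma_X\mid X>u)\big|\Big\}=O(r_u).\tag{6}$$
The first two conditions guarantee that (4) has a unique root for large $u$.

The closest converse theorems concern continuous laws and a fixed shape. Sweeting [1985] showed that the von Mises conditions characterize locally uniform convergence of the densities of maxima. Falk and Marohn [1993] related the remainder in these conditions to the rate of convergence, in both directions. Goldie and Smith [1987] developed the related theory of slow variation with remainder. Local limit theorems for discrete maxima are due to Anderson [1980].

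Rates for exceedances were obtained by Raoult and Worms [2003] and, in Hellinger distance, by Padoan and Rizzelli [2023]. Both assume a twice differentiable distribution function and a second-order condition. Letting the shape depend on the threshold is the idea of penultimate approximation, which Smith [1987], Gomes and de Haan [1999], Kaufmann [2000] and Worms [2002] studied for smooth laws in a domain of attraction. The sequence $\gamma_u$ is an averaged, discrete counterpart of their penultimate shape. We are not aware of an earlier necessary and sufficient condition for (2) with a varying shape.

In Section 2, we prove the characterization (Theorem 2.4). We then extend the approximation to larger $k$ and to the Hellinger distance (Theorem 2.5), rule out a fixed negative shape (Proposition 2.6), and compare the two families (Theorem 2.8). Corollary 2.9 is the resulting sharp form of (1). Proposition 2.10 removes the additional assumption that Hitz et al. need when $\xi=0$.

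In Section 3, we exhibit laws that satisfy (2) but belong to no D-MDA, and we show that our range of $k$ for a fixed positive shape cannot be enlarged. We also find the optimal rates for the Poisson and negative binomial distributions.

## 2 Theoretical Results

Throughout, $M=\max_{\xi\in I}|\xi|$ and $u$ is a large integer. The constant $C$ does not depend on $u$, $n$ or $k$, and may change from line to line. We write
$$m_n=1+\lambda_n,\qquad L_{u,n}=\log(S_u/S_n)=\sum_{j=u}^{n-1}\lambda_j.$$
Since $h_n=1-e^{-\lambda_n}<1$ and $S_n\to0$, we have $\sum h_n=\infty$ and
$$h_n\le\lambda_n\le m_nh_n\le2\lambda_n.\tag{7}$$
Given $X\ge v$, we can couple $X$ with a standard exponential variable $Z$ so that
$$L_{v,X}\le Z<L_{v,X+1}.\tag{8}$$
Taking $v=u+1$ gives $H_{u,X}\le1+Z$, and therefore
$$E\big(e^{H_{u,X}/2}\mid X>u\big)\le4.\tag{9}$$

We begin with the basic estimates for (3) and (4).

**Lemma 2.1.** *Assume (5) and let $\epsilon>0$. The following hold for all large $u$, all $n\ge u$ and all real $\xi$, with $H=H_{u,n}$.*

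*(a) $e^{-\epsilon H}\le m_n/m_u\le e^{\epsilon H}$ and $\tfrac12m_uHe^{-\epsilon H}\le L_{u,n}\le m_uHe^{\epsilon H}$.*

*(b) $L_{u,n}/3\le\Delta'_{u,n}(\xi)\le3L_{u,n}$.*

*(c) Given $X>u$, the variable $\Delta_{u,X}(\xi)$ is integrable if and only if $X$ has finite entropy. In that case its conditional mean $\Psi_u(\xi)$ has a unique zero $\gamma_u$, and*
$$m_u|\xi-\gamma_u|/9\le|\Psi_u(\xi)|\le3m_u|\xi-\gamma_u|.$$

*Proof.* By (5) and (7), $\log(m_{j+1}/m_j)=o(\lambda_j/m_j)=o(h_j)$. Summing gives the first part of (a), and (7) then gives the second.

For (b), write $\Delta_{u,n}=g_n-g_u$, where
$$g_j(\xi)=\log\int_{L_{0,j}}^{L_{0,j+1}}e^{\xi t}\,dt.$$
The derivative $g_j'(\xi)$ is the mean of the density proportional to $e^{\xi t}$ on this interval. It lies in the right half of the interval if $\xi\ge0$, and in the left half if $\xi\le0$. Hence
$$\tfrac12\min(\lambda_j,\lambda_{j+1})\le g'_{j+1}-g'_j\le\lambda_j+\lambda_{j+1}.$$
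Summing and using (5) proves (b).

For (c), let $\ell=E(L_{u,X}\mid X>u)$. By (8) with $v=u+1$, we have $\lambda_u\le\ell\le m_u$. Since $L_{u+1,X+1}\le2L_{u,X}$, (8) also gives $\ell\ge1/2$. Thus $m_u/3\le\ell\le m_u$.

By (b), integrability of $\Delta_{u,X}(\xi)$ is now equivalent to that of $\log\lambda_X$. By (7) and (a),
$$|\log\lambda_X-\log p_X|\le\log m_X+L_{0,X}\le\log m_u+\epsilon H_{u,X}+L_{0,X},$$
and the right side is integrable. This proves the first claim. Finally, (b) shows that all difference quotients of $\Psi_u$ lie in $[\ell/3,3\ell]$. ∎

The next lemma turns bounds on $\Delta$ into bounds on probabilities. The idea is that $P_u$ is exactly a GPD grouped into cells of widths $e^{\Delta_{u,u+j}}$, whereas the D-GPD uses cells of width one.

**Lemma 2.2.** *Suppose that $\lambda_n>0$ for $n\ge u$. Let $|\xi|\le M$ and $\sigma=\xi/(e^{\xi\lambda_u}-1)$, and put*
$$D_k=\max_{0\le j\le k}|\Delta_{u,u+j}(\xi)|,\qquad z_k=\int_0^{L_{u,u+k+1}}e^{-\xi t}\,dt,\qquad B_k=D_k(1+z_k).$$
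*If $B_k\le c_0:=1/(4+4M)$, then*
$$\left|\log\frac{P_u(k)}{p_{\text{D-GPD}}(k;\sigma,\xi)}\right|+\left|\log\frac{S_{u+k+1}/S_u}{\bar F_{\rm GPD}(k+1;\sigma,\xi)}\right|\le CB_k,$$
*where $C$ depends only on $M$.*

*Proof.* Write $\bar F$ and $f$ for the GPD survival function and density. The points $x_j=\sigma\int_0^{L_{u,u+j}}e^{\xi t}dt$ satisfy
$$\bar F(x_j)=S_{u+j}/S_u,\qquad x_{j+1}-x_j=e^{\Delta_{u,u+j}(\xi)}.$$
Let $\phi$ be the piecewise linear function with $\phi(j)=x_j$. Then
$$P_u(k)=e^{\Delta_{u,u+k}(\xi)}\int_k^{k+1}f(\phi(y))\,dy.$$

Let $0<y\le k+1$ and $x=\phi(y)$. Then $y=xe^s$ with $|s|\le D_k$, and
$$\frac{x}{\sigma+\xi x}\le\frac{x_{k+1}}{\sigma+\xi x_{k+1}}=z_k.$$
Hence $w=(y-x)/(\sigma+\xi x)$ satisfies $|w|\le2D_kz_k$ and $|\xi w|\le1/2$. Moreover,
$$\bar F(y)/\bar F(x)=(1+\xi w)^{-1/\xi},\qquad f(y)/f(x)=(1+\xi w)^{-1-1/\xi}.$$
Both logarithms are at most $2(1+M)|w|$ in absolute value, and the result follows. ∎

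The opposite direction takes more work. Condition (2) controls only finitely many masses at each threshold, and the hazards $h_n$ may come arbitrarily close to $0$ or to $1$.

**Lemma 2.3.** *Suppose that (2) holds for the D-GPD. Then (5) holds, $\beta_u:=\xi_u/\sigma_u\to0$, and*
$$\max_{k\in W_u(T)}|\Delta_{u,u+k}(\xi_u)|=O(r_u/m_u)\quad\text{for every }T>0.\tag{10}$$

*Proof.* Let $p_k^*,S_k^*,h_k^*,\lambda_k^*$ refer to the D-GPD with parameters $(\sigma_u,\xi_u)$. Every fixed $k$ belongs to a window. Hence $p_u>0$ and $p_k^*>0$ for large $u$, and so $\liminf\beta_u\ge0$. For fixed $k$ and large $u$,
$$\lambda_k^*=J_k(\beta_u)/\sigma_u,\qquad\text{where }J_k(\beta)=\int_k^{k+1}\frac{dy}{1+\beta y}.$$
Comparing integrands shows that
$$\frac k{k+1}\le\frac{J_{k+1}(\beta)}{J_k(\beta)}\le\frac{1+(k+1)\beta}{1+(k+2)\beta}\le1,\qquad\beta\ge0.\tag{11}$$

*First, we prove (5).* We claim that $\lambda_{u+k}\sim\lambda_k^*$ for each fixed $k$. It suffices to consider subsequences on which $\sigma_u$ tends to infinity or stays bounded. In the first case, $P_u(j)\sim p_j^*\sim1/\sigma_u$ for each fixed $j$, which gives the claim.

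In the second case, let $T>k$ and let $K$ be the first integer outside $W_u(T)$. Summing (2) gives $(S_{u+k}-S_{u+K})/S_u\sim S_k^*-S_K^*$. Since $K>T$ and $H_{u,u+K}>T$,
$$\frac{S_{u+K}}{S_{u+k}}\le e^{k-T},\qquad\frac{S_K^*}{S_k^*}\le\exp\Big\{-\int_k^T\frac{dy}{C+My}\Big\},$$
where $C$ bounds $\sigma_u$. Letting $T\to\infty$ yields $S_{u+k}/S_u\sim S_k^*$. Thus $\lambda_{u+k}-\lambda_k^*\to0$, and the claim follows because $\lambda_k^*$ is bounded away from zero.

By the claim, (11) and $\liminf\beta_u\ge0$, every limit point of $\lambda_{n+1}/\lambda_n$ lies in $[k/(k+1),1]$. As $k$ is arbitrary, (5) holds. The upper bound in (11) with $k=0$ now forces $\beta_u\to0$. Since $\xi_u\lambda_0^*=\log(1+\beta_u)$, the sequence $\xi_um_u$ is bounded.

*Second, we show that, uniformly on each window,*
$$S_{u+k}/S_u=S_k^*\{1+O(r_u)\}.\tag{12}$$
Let $A$ be a constant to be chosen. For those $u$ with $\lambda_u\le A$, summing (2) over $j<k$ gives $S_{u+k}/S_u-S_k^*=O(r_u)$. By Lemma 2.1(a), $S_{u+k}/S_u$ is bounded away from zero, so (12) follows.

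For those $u$ with $\lambda_u>A$, the windows have bounded length by (5), so we may fix $k$. Let primes refer to the D-GPD used at the threshold $v=u+k$, and put $\delta_j=|\lambda_j'-\lambda^*_{k+j}|$ for $j=0,1,2$. The six numbers $\lambda'_j,\lambda^*_{k+j}$ are asymptotic to $\lambda_u$, so they exceed $A/2$. For any distribution,
$$\log(p_j/p_{j+1})=\lambda_j+\log h_j-\log h_{j+1},$$
and the derivative of $\log(1-e^{-\lambda})$ lies in $(0,1/\lambda]$. Both models reproduce $\log(p_{v+j}/p_{v+j+1})$ up to $O(r_u)$. Therefore
$$\delta_j\le Cr_u+(2/A)(\delta_j+\delta_{j+1}),\qquad j=0,1.\tag{13}$$

The function $J_1/J_0$ is smooth near $\beta=0$, with derivative $-1$ at $0$. Hence $J_2/J_0=\psi(J_1/J_0)$ for a function $\psi$ that is smooth near $1$. Every D-GPD with small $|\xi|/\sigma$ thus satisfies $\lambda_2=\lambda_0\psi(\lambda_1/\lambda_0)$. This function of $(\lambda_0,\lambda_1)$ has bounded gradient on a convex cone around the diagonal.

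The relation applies to both of our triples, because $(\lambda^*_{k+j})_j$ comes from the D-GPD with scale $\sigma_u+k\xi_u$. So $\delta_2\le C_0(\delta_0+\delta_1)$ for an absolute constant $C_0$. Take $A=4(2+C_0)$ and add the two inequalities in (13) to obtain $\delta_0=O(r_u)$. Consequently,
$$h_v=h_0'\{1+O(r_u)\}=h_k^*\{1+O(r_u)\},$$
and (12) follows from $S_v/S_u=P_u(k)/h_v$.

*Third, we deduce (10).* Apply (2) and (12) on $W_u(T+1)$. Uniformly on $W_u(T)$, the three quantities
$$L_{u,u+k}+\log S_k^*,\qquad\lambda_{u+k}-\lambda_k^*,\qquad\log(h_{u+k}/h_k^*)$$
are $O(r_u)$. Use the second when $\lambda_{u+k}>1$ and the third otherwise. With Lemma 2.1(a), this gives $\log(\lambda_{u+k}/\lambda_k^*)=O(r_u/m_u)$. Now let
$$G(L,\lambda)=\log\int_L^{L+\lambda}e^{\xi_ut}dt=\xi_uL+\log\lambda+\log\int_0^1e^{\xi_u\lambda s}ds.$$
The last term is $|\xi_u|$-Lipschitz in $\lambda$, and $G(-\log S_k^*,\lambda_k^*)=-\log\sigma_u$. Since $\xi_u=O(1/m_u)$,
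$$G(L_{u,u+k},\lambda_{u+k})=-\log\sigma_u+O(r_u/m_u).$$
Subtracting the case $k=0$ gives (10). ∎

We can now prove the main result.

**Theorem 2.4.** *Let $X$ have unbounded support in $\mathbb N_0$, let $I\subset\mathbb R$ be a compact interval, and let $r_u>0$ be non-increasing with limit $0$. The following are equivalent.*

*(i) The D-GPD approximates $X$ with shapes in $I$ at rate $r_u$.*

*(ii) Condition (5) holds, and (10) holds for some $\xi_u\in I$.*

*(iii) $X$ has finite entropy, and (5) and (6) hold.*

*Any shapes as in (i) or (ii) satisfy $\xi_u-\gamma_u=O(r_u/m_u^2)$. In (i) one may take*
$$\xi_u=\text{the point of }I\text{ nearest to }\gamma_u,\qquad\sigma_u=\frac{\xi_u}{e^{\xi_u\lambda_u}-1}.\tag{14}$$

*Proof.* Lemma 2.3 shows that (i) implies (ii). Fix $\epsilon\in(0,1/8]$.

Assume (ii). Let $v\ge u$ with $H_{u,v}\le2$, and choose $w$ with $1\le H_{v,w}\le2$. By (10) and Lemma 2.1(a), both $\Delta_{v,w}(\xi_v)$ and
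$$\Delta_{v,w}(\xi_u)=\Delta_{u,w}(\xi_u)-\Delta_{u,v}(\xi_u)$$
are $O(r_u/m_u)$, while $L_{v,w}\ge m_u/C$. Lemma 2.1(b) gives $|\xi_v-\xi_u|\le Cr_u/m_u^2$.

Now let $n\ge u$ be arbitrary and $H=H_{u,n}$. Choose $u=u_0\le\dots\le u_N=n$ with $H_{u_i,u_{i+1}}\le2$ and $N\le1+H$. Adding the preceding bounds along this chain and using Lemma 2.1(a), we obtain
$$|\xi_{u_i}-\xi_u|\le Cr_um_u^{-2}(1+H)e^{2\epsilon H},\qquad i\le N.\tag{15}$$
By (10) and Lemma 2.1,
$$|\Delta_{u_i,u_{i+1}}(\xi_u)|\le Cr_u/m_{u_i}+Cm_{u_i}|\xi_{u_i}-\xi_u|.$$
Summing over $i$ gives
$$|\Delta_{u,n}(\xi_u)|\le Cr_um_u^{-1}(1+H)^2e^{3\epsilon H},\qquad n\ge u.\tag{16}$$
By (9), $E\{|\Delta_{u,X}(\xi_u)|\mid X>u\}=O(r_u/m_u)$. Lemma 2.1(c) shows that the entropy is finite and that $\gamma_u-\xi_u=O(r_u/m_u^2)$. In particular, $\operatorname{dist}(\gamma_u,I)=O(r_u/m_u^2)$, and $|\gamma_n-\gamma_u|$ obeys the bound in (15). Taking expectations and using (9) again proves (6). Thus (ii) implies (iii).

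Assume (iii). For a sequence $f$ such that $f(X)$ is integrable given $X>u$, put
$$K_j=E\{f(X)\mid X>j\},\qquad\mathcal Df(j)=K_j-f(j),\qquad j\ge u.$$
From $K_{j-1}=h_jf(j)+(1-h_j)K_j$ we get $K_j-K_{j-1}=h_j\mathcal Df(j)$. Hence
$$f(n)-f(u)=\mathcal Df(u)-\mathcal Df(n)+\sum_{j=u+1}^nh_j\mathcal Df(j).$$
This is a discrete form of an inversion formula of Efron and Johnstone [1990], and it plays the role of Karamata's representation. It implies
$$|f(n)-f(u)|\le(3+H_{u,n})\max_{u\le j\le n}|\mathcal Df(j)|.\tag{17}$$

Choose the parameters (14). The sequence $\gamma_n$ is eventually bounded by (6), so (17) applies to it. With (6) and Lemma 2.1(a), we find
$$|\gamma_j-\xi_u|\le Cr_um_u^{-2}(1+H)e^{2\epsilon H},\qquad u\le j\le n,\quad H=H_{u,n}.\tag{18}$$
Next apply (17) to $f(j)=\Delta_{u,j}(\xi_u)$. Here
$$|\mathcal Df(j)|=|\Psi_j(\xi_u)|\le3m_j|\gamma_j-\xi_u|,$$
so (16) holds for these parameters.

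In particular, $\Delta_{u,u+1}(\xi_u)\to0$. Since $\Delta_{u,u+1}(0)\to0$ by (5), Lemma 2.1(b) yields
$$\xi_u\lambda_u\to0.\tag{19}$$
On a window we therefore have $L_{u,u+k+1}=O(m_u)$ and $\xi_uL_{u,u+k+1}=O(1)$. In the notation of Lemma 2.2, $z_k=O(m_u)$, while $D_k=O(r_u/m_u)$ by (16). Hence $B_k=O(r_u)$, and (i) follows. ∎

The approximation automatically extends beyond the windows.

**Theorem 2.5.** *Assume the equivalent conditions of Theorem 2.4, and let $q_u=p_{\text{D-GPD}}(\cdot\,;\sigma_u,\xi_u)$ with the parameters (14).*

*(a) If $I\subset(-1/2,\infty)$, then*
$$\sum_{k\ge0}\Big(\sqrt{P_u(k)}-\sqrt{q_u(k)}\Big)^2=O(r_u^2).$$

*(b) Suppose that $I\subset[0,\infty)$ and that $\lambda_n$ is bounded, which is automatic if $0\notin I$. Let $d=1+1_{\{0\in I\}}+1_{\{I\text{ is not a point}\}}$. There are $c,C>0$ such that, for large $u$,*
$$\left|\frac{P_u(k)}{q_u(k)}-1\right|\le Cr_u(1+L_{u,u+k})^d\quad\text{whenever }r_u(1+L_{u,u+k})^d\le c.$$

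*Proof.* Write $L=L_{u,u+k}$, so that $H_{u,u+k}\le L$.

For (a), let $b=\max(0,-\min I)$ and take $\epsilon$ with $b+4\epsilon<1/2$. By (5), $L_{u,u+k+1}\le\lambda_u+(1+\epsilon)L$. With (19), this gives $1+z_k\le Cm_u(1+L)e^{(b+\epsilon)L}$. Hence, by (16),
$$B_k\le Cr_u(1+L)^3e^{(b+4\epsilon)L},$$
and (8) shows that $\sum_kP_u(k)B_k^2=O(r_u^2)$.

The sequence $B_k$ is non-decreasing and $B_0=0$. Let $K\le\infty$ be the first index with $B_K>c_0$. By Lemma 2.2, each term with $k<K$ in (a) is at most $CP_u(k)B_k^2$. If $K<\infty$, the same lemma at $K-1$ bounds the sum of the other terms by
$$S_{u+K}/S_u+\bar F_{\rm GPD}(K;\sigma_u,\xi_u)\le CS_{u+K}/S_u\le Cc_0^{-2}\sum_kP_u(k)B_k^2.$$

For (b), note first that $0\notin I$ implies $\lambda_u\to0$ by (19). When $m_n$ is bounded, the exponential factors in (18) and (16) are not needed, so $D_k\le Cr_u(1+L)^2$. If $I$ is a point, (6) replaces (18) by $|\gamma_j-\xi_u|\le Cr_u$, so $D_k\le Cr_u(1+L)$. Finally, $z_k\le L+C$, and $z_k\le1/\min I$ if $0\notin I$. Lemma 2.2 completes the proof. ∎

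By (a), a sample of $N$ independent exceedances is within total variation distance $O(\sqrt N\,r_u)$ of a D-GPD sample.

We next show that shapes which stay away from zero force the scale to grow linearly.

**Proposition 2.6.** *Suppose that the D-GPD approximates $X$ with shapes in $I$, where $0\notin I$. Then $\operatorname{dist}(1/(nh_n),I)\to0$. In particular, $I\subset(-\infty,0)$ is impossible.*

*Proof.* Use the parameters (14) and put $a_n=1/\lambda_n$. By (19), $a_n\to\infty$ and $\sigma_n\sim a_n\sim1/h_n$. Uniformly on $W_u(2)$, $L_{u,u+k}$ is bounded and $\Delta_{u,u+k}(\xi_u)\to0$. The points $x_k$ in the proof of Lemma 2.2 thus satisfy $x_k=k\{1+o(1)\}$ and
$$1\sim x_{k+1}-x_k\sim\lambda_{u+k}\,\sigma_ue^{\xi_uL_{u,u+k}}=\lambda_{u+k}(\sigma_u+\xi_ux_k).$$
It follows that $a_{u+k}\asymp a_u$, that $k\asymp a_uH_{u,u+k}$, and that
$$a_{u+k}=a_u+\xi_uk+o(a_u).$$

Choose $u_0<u_1<\cdots$ with $1\le H_{u_i,u_{i+1}}\le2$. Then $a_{u_i}\asymp u_{i+1}-u_i\asymp u_i-u_{i-1}$. Summing the last display gives, for $u_i\le n\le u_{i+1}$,
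$$a_n=\sum_{j<i}\xi_{u_j}(u_{j+1}-u_j)+\xi_{u_i}(n-u_i)+o(n).$$
So $a_n/n$ is within $o(1)$ of an average of points of $I$. ∎

We turn to the GZD. Hitz et al. [2017, Proposition 2.4] show that the two families merge as $\sigma\to\infty$. A shift of the scale makes the error of second order. The shift corresponds to the continuity correction of $1/2$ that they discuss for the GPD.

**Proposition 2.7.** *For $0\le\xi\le M$, $\sigma\ge1$ and all $k$,*
$$\left|\log\frac{p_{\text{D-GPD}}(k;\sigma,\xi)}{p_{\rm GZD}(k;\sigma+\xi/2,\xi)}\right|\le\frac C{\sigma^2},\tag{20}$$
*where $C$ depends only on $M$. For $0\le\xi\le1/2$, $\sigma>0$ and all $k$,*
$$\left|\log\frac{p_{\text{D-GPD}}(k;\sigma,\xi)}{p_{\rm GZD}\big(k;\frac\sigma{1-\xi},\frac\xi{1-\xi}\big)}\right|\le2\xi+\frac{\xi k}\sigma.\tag{21}$$

*Proof.* With $a=\sigma+\xi(k+1/2)$, Taylor's formula gives
$$\frac{p_{\text{D-GPD}}(k;\sigma,\xi)}{f_{\rm GPD}(k+\frac12;\sigma,\xi)}=\int_{-1/2}^{1/2}\Big(1+\frac{\xi y}a\Big)^{-1-1/\xi}dy=1+\frac{(1+\xi)(1+2\xi)}{24a^2}+O(a^{-4}).\tag{22}$$
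The remainder is uniform because $|\xi y/a|\le M/(2+M)$, and the integral is at least $1$ by convexity. The denominator on the left is proportional in $k$ to $p_{\rm GZD}(k;\sigma+\xi/2,\xi)$. Normalizing proves (20).

For (21), let stars refer to the D-GPD. The GZD in (21) is proportional to $S_k^*$, so it equals $p_k^*w_k/\sum_jp_j^*w_j$ with $w_k=h_0^*/h_k^*$. We have $\lambda_0^*/(1+\xi k/\sigma)\le\lambda_k^*\le\lambda_0^*$, and concavity of $1-e^{-\lambda}$ gives $1\le w_k\le1+\xi k/\sigma$. The mean of the D-GPD is at most $\sigma/(1-\xi)$, so $1\le\sum_jp_j^*w_j\le1+2\xi$. ∎

The shift is visible in the word frequency data of Hitz et al. [2017, Table 2]. Both fitted shapes there are $0.88$, and the fitted scales are $22.38$ and $22.82$.

**Theorem 2.8.** *Let $I\subset[0,\infty)$, and take all shapes in $I$.*

*(a) The GZD approximates $X$ if and only if the D-GPD does.*

*(b) If $0\notin I$ and $\liminf u^2r_u>0$, the GZD approximates $X$ at rate $r_u$ if and only if the D-GPD does.*

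*(c) If $0\notin I$ and $\liminf u^2r_u=0$, no $X$ is approximated at rate $r_u$ by both families.*

*Proof.* Suppose that one family approximates $X$ with parameters $(\sigma_u,\xi_u)$, and put $\beta_u=\xi_u/\sigma_u$. By a diagonal argument, (a) follows if, for each $T$, the infimum over parameters of the error of the other family on $W_u(T)$ tends to $0$. Along subsequences with $\sigma_u\to\infty$, this follows from (20).

Consider a subsequence on which $\sigma_u$ is bounded. We claim that along it $\beta_u\to0$ and $W_u(T)$ has bounded length. Given the claim, $\xi_u\to0$ and so $0\in I$. The parameters $(\sigma_u,\xi_u)/(1-\xi_u)$ and $(\sigma_u,\xi_u)/(1+\xi_u)$ then have shapes in $I$ for large $u$. By (21), the first pair takes us from the D-GPD to the GZD, and the second works in the other direction.

If the given family is the D-GPD, the claim follows from Lemma 2.3 and (5), because $\lambda_u\sim\lambda_0^*$ is bounded away from zero.

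If it is the GZD, put $\ell_n=\log(p_n/p_{n+1})$. For fixed $k$, as $n\to\infty$ through all integers,
$$\ell_{n+k}=(1+\xi_n)\sigma_n^{-1}J_k(\beta_n)+o(1).\tag{23}$$
Using (11) at the thresholds $n-k$ and $n$, we get, for every $k$,
$$\frac k{k+1}\,\ell_n-o(1)\le\ell_{n+1}\le\frac{1+\beta_n}{1+2\beta_n}\,\ell_n+o(1).$$
Along our subsequence, $\ell_u$ is bounded away from zero. Hence $\beta_u\to0$, and $\ell_{u+j}\sim\ell_u$ for each fixed $j$. By (23), $\limsup_u\sigma_{u+j}$ has a bound that does not depend on $j$. Since
$$h_{u+j}\sim p_{\rm GZD}(0;\sigma_{u+j},\xi_{u+j})\ge1/(1+\sigma_{u+j}),$$
the windows have bounded length. This proves (a).

If $0\notin I$, the bounded case cannot occur. By (a) and Proposition 2.6, $\sigma_u\sim1/h_u\asymp u$ for either family. Changing family by (20) then costs $O(u^{-2})$, which proves (b).

For (c), suppose that (2) holds for the D-GPD with $(\sigma_u,\xi_u)$ and for the GZD with $(\sigma_u',\xi_u')$. Put
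$$\tau=\frac{\sigma_u}{\xi_u}+\frac12\asymp u,\qquad b=\frac{\sigma_u'}{\xi_u'\tau}\asymp1,\qquad s=1+\frac1{\xi_u},\qquad s'=1+\frac1{\xi_u'}.$$
The integers $0\le k\le\tau$ lie in $W_u(T)$ for a fixed $T$. Take the logarithm of the ratio of the two models and use (22). For some constants $c_u$, uniformly in $x=k/\tau\in[0,1]$,
$$\tau^2\{c_u-s\log(1+x)+s'\log(b+x)\}+\frac{s(s+1)}{24(1+x)^2}=O(u^2r_u+u^{-2}).\tag{24}$$
The first term is a linear combination of
$$1,\qquad\int_0^x\frac{dy}{(1+y)(b+y)},\qquad\int_0^x\frac{y\,dy}{(1+y)(b+y)}.$$

Pass to a subsequence with $u^2r_u\to0$ and $b\to b_0>0$. Form the determinant of these three functions and $(1+x)^{-2}$ at any four grid points. By (24) and a column operation, it tends to $0$. The grid becomes dense, so for $b=b_0$ the determinant vanishes at any four points of $[0,1]$. The four functions are then linearly dependent.

Differentiating and multiplying by $(1+x)(b_0+x)$, we find that $1$, $x$ and $(b_0+x)/(1+x)^2$ are linearly dependent. This is false, because the last function has a pole at $-1$. ∎

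For a fixed positive shape, we obtain the following sharp form of (1).

**Corollary 2.9.** *Let $\xi>0$ and $I=\{\xi\}$. Each of the two families approximates $X$ if and only if $p_n$ is regularly varying with index $-1-1/\xi$. In that case $X\in\text{MDA}_\xi$, (1) holds, and $\gamma_u\to\xi$. The D-GPD then attains the rate $r_u$ if and only if $\gamma_u-\xi=O(r_u)$. For such a rate, with $\sigma_u$ from (14),*
$$\frac{P_u(k_u)}{p_{\text{D-GPD}}(k_u;\sigma_u,\xi)}=1+O\{r_u\log(2+k_u/u)\}\quad\text{whenever }r_u\log(2+k_u/u)\to0.$$
*The same holds for $p_{\rm GZD}(k_u;\sigma_u+\xi/2,\xi)$, with an additional error $O(u^{-2})$.*

*Proof.* If either family approximates $X$, then $nh_n\to1/\xi$ by Theorem 2.8(a) and Proposition 2.6. Hence $S_n=\prod_{j<n}(1-h_j)$ is regularly varying with index $-1/\xi$. So $X\in\text{MDA}_\xi$, and $p_n=h_nS_n$ is regularly varying with index $-1-1/\xi$.

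Conversely, suppose that $p_n$ is regularly varying with this index. Karamata's theorem gives $nh_n\to1/\xi$, and the uniform convergence theorem gives $P_u(k)\sim f_{\rm GPD}(k;\xi u,\xi)$ for $k=O(u)$ (see Bingham et al. [1989]). By (20) and (22), both families with scale $\xi u$ are asymptotic to this density.

The remaining statements follow from Theorems 2.4 and 2.5(b) and from (20), because $m_u\to1$ and $L_{u,u+k}\asymp\log(1+k/u)$. ∎

For $\xi=0$, the hypothesis of Hitz et al. gives
$$p_n\sim cR(n),\qquad R(x)=\exp\Big\{-\int_0^x\frac{dy}{a(y)}\Big\},\tag{25}$$
where $c>0$, the function $a$ is positive and differentiable, and $a'(x)\to0$. Their Theorem 2.5 also requires $a(x)$ to have a limit. That requirement can be dropped.

**Proposition 2.10.** *Under (25), $X\in\text{D-MDA}_0$, and the total variation distance between $P_u$ and $p_{\text{D-GPD}}(\cdot\,;a(u),0)$ tends to $0$. If $\liminf a(x)>0$, these geometric laws also approximate $X$ in the sense of (2).*

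*Proof.* There are $\epsilon_u\downarrow0$ with $|a(u+y)-a(u)|\le\epsilon_uy$ for $y\ge0$. With $t=k/a(u)$,
$$(1-\epsilon_ut)_+^{1/\epsilon_u}\le R(u+k)/R(u)\le(1+\epsilon_ut)^{-1/\epsilon_u}.$$
Hence $p_{u+k}/p_u=e^{-t}+o(1)(1+t)^{-2}$ uniformly in $k$. Let $\varphi(a)=1/(1-e^{-1/a})$, so that $\max(1,a)\le\varphi(a)\le1+a$. The absolute errors sum to $o(1+a(u))$. This gives $1/h_u\sim\varphi(a(u))$ and the convergence in total variation.

It also gives $h_{u+j}\ge1/\{2(1+a(u)+j)\}$, so $k=O(1+a(u))$ on a window. If $\liminf a>0$, then $t$ is bounded there and the relative error tends to $0$.

Finally, let $G(x)=c\varphi(a(x))R(x)$, so that $S_n\sim G(n)$. Since $0\le\varphi'(a)/\varphi(a)\le1/a$, we have $-(\log G)'\sim1/a$. Thus $G$ is eventually decreasing, and $G(x+ta(x))/G(x)\to e^{-t}$ for $t\ge0$. For large $n$, define $\bar F_Y$ on $[n,n+1]$ as the affine function of $G$ with endpoint values $S_n$ and $S_{n+1}$. Interpolate linearly for the other $n$. Then $\bar F_Y$ is a continuous survival function with $\bar F_Y\sim G$. So $Y\in\text{MDA}_0$, and $\lfloor Y\rfloor$ has the law of $X$. ∎

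## 3 Illustrations

Condition (ii) of Theorem 2.4 is the most convenient one for explicit distributions. We apply it first to heavy tails and then to light tails.

### 3.1 Discretized Heavy Tails

Let $Z$ be standard exponential and $X=\lfloor Q(Z)\rfloor$, where
$$Q(0)=0,\qquad Q'(t)=\exp\int_0^t\eta(s)\,ds\to\infty,$$
and $\eta$ is bounded and continuous. Then $L_{0,n}=Q^{-1}(n)$ and $\lambda_n\to0$. The integral of $Q'$ over $[L_{0,n},L_{0,n+1}]$ equals $1$. By Cauchy's mean value theorem, there are points $t_n=t_n(\xi)$ in these intervals such that
$$\Delta_{u,n}(\xi)=\int_{t_u}^{t_n}\{\xi-\eta(t)\}\,dt.\tag{26}$$
Taking $\xi=0$ and $n=u+1$ verifies (5).

First let $\eta(t)=\alpha+\theta\sin\sqrt{1+t}$ with $\alpha,\theta>0$. Then $L_{0,u}\sim\alpha^{-1}\log u$. By (26), condition (10) holds with $\xi_u=\eta(L_{0,u})$ and $r_u=(\log u)^{-1/2}$. So the D-GPD approximates $X$ at this rate, with shapes in $I=[\alpha-\theta,\alpha+\theta]$.

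Every $\xi\in I$ is a limit point of $\xi_u$. Along a corresponding subsequence, the exceedances divided by $Q'(L_{0,u})$ converge to the GPD with shape $\xi$. Hence $X$ belongs to no MDA. A long-tailed law in a D-MDA belongs to the corresponding MDA (Shimura [2012]), so $X$ belongs to no D-MDA either. The case $\theta>\alpha$ shows that negative shapes can occur along subsequences, although Proposition 2.6 excludes a fixed one.

Next let $\eta(t)=\xi+1/(1+t)$ with $\xi>0$. By (26), Corollary 2.9 applies with $r_u=1/\log u$. Here $Q(t)\sim te^{\xi t}/\xi$, so
$$h_n\sim1/(\xi n),\qquad p_n\sim Cn^{-1-1/\xi}(\log n)^{1/\xi}.$$
For either family with shape $\xi$, convergence at $k=0$ forces $\sigma_u\sim\xi u$. Then, uniformly in $k$,
$$\frac{P_u(k)}{q(k;\sigma_u,\xi)}\sim\left\{\frac{\log(u+k)}{\log u}\right\}^{1/\xi}.$$
This tends to $1$ along $k_u$ exactly when $r_u\log(2+k_u/u)\to0$. The range in Corollary 2.9 therefore cannot be enlarged in general, whatever scale is used.

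### 3.2 Poisson and Negative Binomial Distributions

Suppose that (5) holds and $\liminf\lambda_n>0$, so that the windows have bounded length. Let $\zeta_n$ be the zero of $\Delta_{n,n+1}$. By Lemma 2.1(b), $|\Delta_{n,n+1}(\xi)|\asymp\lambda_n|\xi-\zeta_n|$. Thus (10) says that $\zeta_{u+k}-\xi_u=O(r_u/\lambda_u^2)$ for each fixed $k$, and the criterion becomes
$$\lambda_u^2\{\operatorname{dist}(\zeta_u,I)+|\zeta_{u+1}-\zeta_u|\}=O(r_u).\tag{27}$$

With $\kappa_n=\log(\lambda_n/\lambda_{n+1})$ and $\omega(x)=\log\{\sinh(x/2)/(x/2)\}$,
$$\Delta_{n,n+1}(\xi)=-\kappa_n+\xi(\lambda_n+\lambda_{n+1})/2+\omega(\xi\lambda_{n+1})-\omega(\xi\lambda_n).$$
Since $\zeta_n\lambda_n=O(|\kappa_n|)$ and $\omega'(x)=O(|x|)$, the last difference is $O(|\kappa_n|^3)$ at $\xi=\zeta_n$. Hence
$$\zeta_n=(1/\lambda_{n+1}-1/\lambda_n)\{1+O(\kappa_n^2)\}.\tag{28}$$

Both distributions satisfy $p_{n+1}/p_n=\rho+\mu/(n+1)$. For the Poisson law, $\rho=0$ and $\mu>0$. For a non-geometric negative binomial law, $0<\rho<1$ and $\mu\ne0$. Thus $1/h_n=\Phi(1/n)$, where
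$$\Phi(x)=\sum_{j\ge0}\prod_{i=1}^j\Big(\rho+\frac{\mu x}{1+ix}\Big).$$
On a small interval $[0,x_0]$, each derivative of the $j$th term is bounded by a polynomial in $j$ times a geometrically decreasing sequence. So $\Phi$ is smooth there, and
$$\lambda_n=-\log\{\rho+\mu/(n+1)\}+n^{-2}\Theta(1/n)$$
for a smooth function $\Theta$. In particular, (5) holds.

We differentiate this expression twice in $n$ and use (28). For the Poisson law,
$$\lambda_n\sim\log n,\qquad\zeta_n\sim-\frac1{n\log^2n},\qquad\zeta_{n+1}-\zeta_n\sim\frac1{n^2\log^2n}.$$
For the negative binomial law, $\lambda_n\to-\log\rho$, $|\zeta_n|\asymp n^{-2}$ and $|\zeta_{n+1}-\zeta_n|\asymp n^{-3}$. By (27), the D-GPD attains the following rates, and no choice of parameters does better.

| | shape fixed at $0$ | shapes in a neighborhood of $0$ |
|---|---|---|
| Poisson | $u^{-1}$ | $u^{-2}$ |
| Negative binomial | $u^{-2}$ | $u^{-3}$ |

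Since $\zeta_n<0$ for the Poisson law, its gain is available only if negative shapes are allowed.

Our results assume that the shapes stay bounded, and it remains to be seen what replaces (6) when they do not. Theorem 2.8 also leaves open the exact rates of the GZD when $I=[0,M]$ with $M>0$.
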